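# The Price of Horizon Uncertainty in Robust Growth-Optimal Investment

Claude

*Autonomous unpublished manuscript*

Robust growth-optimal portfolios guarantee an approximate growth rate at one prescribed date, with probability $1-\epsilon$, for all serially uncorrelated returns with given means and covariances. We determine how far such guarantees extend to several dates. We use the exact growth rate in a market with cash, no short sales of risky assets, nonnegative mean returns and bounded one-period losses, under a mild restriction on the size of the moments. We show that some causal strategy can guarantee a schedule of log-wealth targets if and only if the least concave majorant of their square roots has energy at most $\epsilon$ times the Kelly growth rate. This criterion holds up to explicit factors that tend to 1 for large targets and small one-period returns. In that regime, guaranteeing a growth rate at all dates between $T$ and $RT$ divides the attainable rate by $1+\frac14\log R$, whereas the best fixed-mix strategy loses a factor $1+\log R$. In every fixed market of this kind, a nondecreasing log-wealth path $G_t$ can be guaranteed eventually and almost surely if and only if $\sum_t G_t/t^2<\infty$. In particular, no strategy can guarantee exponential growth.

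*Key words:* growth-optimal portfolio, distributionally robust optimization, joint chance constraints, uncertain horizon, Hardy's inequality

## 1. Introduction

When returns are independent and identically distributed, the strategy of Kelly (1956) needs no investment horizon. Its growth rate converges almost surely to the best possible value (Breiman 1961), so it serves all sufficiently distant dates at once.

Rujeerapaiboon, Kuhn and Wiesemann (2016) develop a counterpart for investors who only know that the returns form a weak sense white noise process with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$. For any fixed-mix strategy $\boldsymbol w$ and horizon $T$, they compute the worst-case value-at-risk at level $\epsilon$ of a quadratic approximation of the growth rate. As $T\to\infty$, their formula tends to
$$\boldsymbol w^\intercal\boldsymbol\mu-\tfrac12(\boldsymbol w^\intercal\boldsymbol\mu)^2-\tfrac1{2\epsilon}\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w .$$
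Suppose that cash is available and that $\theta$ is the largest one-period Sharpe ratio. The maximum of this expression over $\boldsymbol w\ge\boldsymbol 0$ is then $\epsilon\gamma^\star/(1+\epsilon\theta^2)$, where $\gamma^\star=\theta^2/2$ is the Kelly growth rate under frequent rebalancing. Thus, about a fraction $\epsilon$ of the Kelly rate survives the ambiguity.

This guarantee concerns a single date. An investor who faces several liabilities, or who does not know when she must liquidate, needs it at many dates simultaneously. The goal of this paper is to find out which simultaneous guarantees are possible for *any* causal strategy. Under the assumptions of Section 2, our contributions are as follows.

- We assign to each schedule $G$ of log-wealth targets an energy $\mathcal E(G)$ and show that the attainable schedules are described by $\mathcal E(G)\le\epsilon\gamma^\star$. The error factors are explicit, do not depend on the number of dates, and tend to 1 for large targets and small returns. Necessity is certified by one return distribution that defeats all strategies, and sufficiency by a ladder of target-date funds.
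- In the same regime, we find that a horizon known only to lie in $[T,RT]$ costs a factor $1+\frac14\log R$. Fixed-mix strategies pay $1+\log R$, even if chosen in hindsight. They are thus suboptimal to first order whenever $R>1$, by a factor that approaches 4.
- We prove an integral test for almost sure growth that needs no small-return limit. Log-wealth $t/(\log t)^{1+\eta}$ can be guaranteed for every $\eta>0$, but $t/\log t$ cannot.

The closest earlier work treats one date. Choi et al. (2016) extend the value-at-risk formula to autocorrelated returns. Rujeerapaiboon et al. (2018) derive sharp Chebyshev bounds for products of nonnegative random variables and show that long products can vanish with certainty. Their result concerns a given return process, whereas our investor can hold cash and adapt her positions. Kardaras and Robertson (2012) maximize asymptotic growth in continuous time under drift ambiguity with a known instantaneous covariance. In our worst cases, the drift is known and the conditional variance is not. The cost of time-uniformity has also been quantified for e-processes (Corenflos 2026) and for stochastic gradient descent (Li et al. 2026). To our knowledge, the attainable growth schedules under white noise ambiguity have not been characterized before.

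Several of our tools are classical. Dividing capital among strategies goes back at least to Cover (1991), and locking in the gains of sub-accounts appears in Dawid et al. (2011). The minimal energy property of concave majorants is familiar from Brownian boundary crossing (Bischoff and Hashorva 2005). The harmonic factor for fixed-mix strategies arises in the same way as in multiple testing under arbitrary dependence (Hommel 1983).

Section 2 states the energy criterion, and Sections 3 and 4 establish its two directions. Section 5 treats uncertain and infinite horizons, and Section 6 concludes.

**Notation.** Tildes mark random variables, and vector inequalities hold componentwise. We write $\boldsymbol 1$ for the all-ones vector, set $\log 0=-\infty$, and let $\|k\|^2=\sum_s k_s^2$ for a sequence $k$.

## 2. Growth Guarantees at Several Dates

The market consists of cash, which earns no interest, and $n$ risky assets with returns $\tilde{\boldsymbol r}_t$, $t\in\mathbb N$. For a loss bound $\delta\in(0,1]$, the ambiguity set $\mathcal P$ contains all distributions of the return process with
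$$\mathbb E(\tilde{\boldsymbol r}_t)=\boldsymbol\mu,\qquad \mathrm{Cov}(\tilde{\boldsymbol r}_t)=\boldsymbol\Sigma,\qquad \mathrm{Cov}(\tilde{\boldsymbol r}_s,\tilde{\boldsymbol r}_t)=\boldsymbol 0\ \ (s\ne t),\qquad \tilde{\boldsymbol r}_t\ge-\delta\boldsymbol 1 .$$
A causal strategy selects, as a measurable function of the past returns, risky weights $\boldsymbol w_t$ in
$$\mathcal W=\{\boldsymbol w\ge\boldsymbol 0:\ \boldsymbol 1^\intercal\boldsymbol w\le1/\delta\}.$$
Its wealth $\tilde V_t=\prod_{s\le t}(1+\boldsymbol w_s^\intercal\tilde{\boldsymbol r}_s)$ is nonnegative. The strategy is fixed-mix if $\boldsymbol w_t$ is constant. The case $\delta=1$ corresponds to limited liability and no borrowing. As $\mathcal W$ contains the probability simplex, all of our impossibility results also apply to fully invested portfolios.

Let $\theta$ be the maximum of $\boldsymbol w^\intercal\boldsymbol\mu/\sqrt{\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w}$ over the simplex. Let $\boldsymbol w_\circ$ be a maximizer and $\sigma_\circ$ the standard deviation of its return. We call $\gamma^\star=\theta^2/2$ the Kelly rate and $K=\theta/\sigma_\circ$ the Kelly leverage. Two assumptions hold throughout.

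**(A1)** $\boldsymbol\Sigma\succ\boldsymbol 0$, $\boldsymbol\mu\ge\boldsymbol 0$ and $\boldsymbol\mu\neq\boldsymbol 0$.

**(A2)** $\theta<1$ and $n\Sigma_{ii}\le\delta^2$ for all $i$.

By the *small-return limit* we mean $\theta\to0$ and $\delta K\to0$. It arises, for instance, if $\boldsymbol\mu$ and $\boldsymbol\Sigma$ are proportional to a rebalancing interval $\Delta\to0$ and $\delta=\Delta^{1/4}$.

**Definition 1 (Attainable Schedule).** A schedule is a family $G=(G_t)_{t\in\mathcal T}$ indexed by a nonempty set $\mathcal T\subseteq\mathbb N$, with $\underline G=\inf_t G_t>0$. It is $\epsilon$-attainable if some causal strategy satisfies
$$\mathbb P\big(\log\tilde V_t\ge G_t\ \ \forall t\in\mathcal T\big)\ge1-\epsilon\qquad\forall\,\mathbb P\in\mathcal P .$$

**Definition 2 (Energy).** The energy of a schedule is
$$\mathcal E(G)=\inf\Big\{\|k\|^2:\ k\ge0,\ \ k_1+\dots+k_t\ge\sqrt{G_t}\ \ \forall t\in\mathcal T\Big\}.\tag{1}$$

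**Proposition 1.**

*(i) Let $\mathcal T$ be finite, and let $h$ be the least concave nondecreasing function on $[0,\infty)$ with $h(0)=0$ and $h(t)\ge\sqrt{G_t}$ on $\mathcal T$. Then $k_s=h(s)-h(s-1)$ solves (1). The numbers $e_t=h(t)(k_t-k_{t+1})\ge0$ sum to $\mathcal E(G)$, and $e_t>0$ only if $t\in\mathcal T$ and $h(t)^2=G_t$.*

*(ii) In general, $\mathcal E(G)$ is the supremum of the energies of the finite truncations of $G$, and the infimum in (1) is attained if it is finite.*

*(iii) We have $\mathcal E(G)\ge\frac14\sum_{t\in\mathcal T}G_t/t^2$.*

*Proof.* (i) The function $h$ is piecewise linear and eventually constant. By minimality, it bends only at dates $t\in\mathcal T$ with $h(t)^2=G_t$. For any feasible $k'$, summation by parts therefore gives
$$\sum_s k_sk'_s=\sum_t(k_t-k_{t+1})(k'_1+\dots+k'_t)\ge\sum_t e_t=\|k\|^2 .$$
The Cauchy–Schwarz inequality implies $\|k'\|\ge\|k\|$.

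(ii) Truncation cannot increase the energy. If the supremum is finite, the minimizers of the truncated problems have a componentwise convergent subsequence. Its limit is feasible in (1), and by Fatou's lemma its squared norm is at most the supremum.

(iii) This follows from Hardy's inequality $\sum_t t^{-2}(k_1+\dots+k_t)^2\le4\|k\|^2$ (Hardy et al. 1952, Theorem 326). ∎

We can now state the main result.

**Theorem 1 (Energy Criterion).** *Let $\epsilon\in(0,\frac12]$, let $G$ be a schedule with $\underline G\ge8$, and set $\lambda=\underline G^{-1/3}$.*

*(i) If $(1+\lambda)^3(1+\theta^2+2\epsilon\delta K)\,\mathcal E(G)\le\epsilon\gamma^\star$, then $G$ is $\epsilon$-attainable.*

*(ii) If $(1-\lambda)^3(1-\theta)\,\mathcal E(G)>\epsilon\gamma^\star$, then $G$ is not $\epsilon$-attainable.*

The proof is given at the end of Section 4. The idea is the following. If the variance in period $s$ is inflated by a random factor $\tilde v_s$, then the best growth in that period is about $\gamma^\star/\tilde v_s$. The ambiguity set only requires $\mathbb E(\tilde v_s)=1$. By the Cauchy–Schwarz inequality,
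$$\sum_{s\le t}\frac1{\tilde v_s}\ \ge\ \frac{(k_1+\dots+k_t)^2}{\sum_s k_s^2\tilde v_s}.$$
The denominator is the same for all dates, and by Markov's inequality it is at most $\|k\|^2/\epsilon$ with probability $1-\epsilon$. For the optimal $k$, nature can make both inequalities tight.

**Remark 1 (Free Interim Guarantees).** A single target $\gamma T$ at date $T$ has energy $\gamma$, which recovers the rate $\epsilon\gamma^\star$. Adding a target $G_t$ at an earlier date leaves the energy unchanged if and only if $G_t\le\gamma t^2/T$. To first order, the optimal terminal guarantee can thus be supplemented by a parabola of interim guarantees, but by nothing larger.

## 3. Limits on All Causal Strategies

We first construct markets with a prescribed variance profile. Set $\boldsymbol d=\boldsymbol\Sigma\boldsymbol w_\circ/\sigma_\circ$. The function $\theta\sqrt{\boldsymbol w^\intercal\boldsymbol\Sigma\boldsymbol w}-\boldsymbol w^\intercal\boldsymbol\mu$ is nonnegative on the nonnegative orthant and vanishes at $\boldsymbol w_\circ$. Its gradient at $\boldsymbol w_\circ$ is therefore nonnegative, so that
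$$\theta\boldsymbol d\ge\boldsymbol\mu\ge\boldsymbol 0.\tag{2}$$
The matrix $\boldsymbol\Sigma-\boldsymbol d\boldsymbol d^\intercal$ is positive semidefinite by the Cauchy–Schwarz inequality, and it annihilates $\boldsymbol w_\circ$. Hence it equals $\mathbf C\mathbf C^\intercal$ for some $\mathbf C\in\mathbb R^{n\times(n-1)}$.

For a sequence $v\ge0$, let $\mathbb P_v$ be the distribution of
$$\tilde{\boldsymbol r}_s=\boldsymbol\mu+\boldsymbol d\,\tilde\zeta_s+\mathbf C\tilde{\boldsymbol\xi}_s,\qquad s\in\mathbb N.\tag{3}$$
Here all $\tilde\zeta_s$ and $\tilde{\boldsymbol\xi}_s$ are independent, and $\tilde{\boldsymbol\xi}_s$ is uniform on $\{-1,1\}^{n-1}$. The factor $\tilde\zeta_s$ equals $v_s$ with probability $1/(1+v_s)$ and $-1$ otherwise, so it has mean 0 and variance $v_s$.

**Lemma 1.** *Let $\tilde v\ge0$ be a random sequence with $\mathbb E(\tilde v_s)=1$ for all $s$. If the returns follow $\mathbb P_v$ conditional on $\tilde v=v$, then their distribution belongs to $\mathcal P$.*

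*Proof.* Given $\tilde v$, the returns are independent with mean $\boldsymbol\mu$ and covariance matrix $\tilde v_s\boldsymbol d\boldsymbol d^\intercal+\mathbf C\mathbf C^\intercal$. This yields the moment conditions. By (2) and (A2), we also have $\tilde r_{s,i}\ge-d_i-\sum_l|C_{il}|\ge-\sqrt{n\Sigma_{ii}}\ge-\delta$. ∎

The next lemma follows from the standard deflator argument of portfolio duality and is proved in Appendix A.

**Lemma 2.** *Let $v_1,\dots,v_t>0$ and $\lambda\in(0,\frac12]$. Every causal strategy satisfies*
$$\mathbb E_{\mathbb P_v}\big(\tilde V_t^\lambda\big)\le\exp\Big(\frac{\lambda}{1-\lambda}B_t\Big),\qquad\text{where}\quad B_t=\frac{\gamma^\star}{1-\theta}\sum_{s\le t}\frac1{v_s}.$$

**Theorem 2 (Worst-Case Distribution).** *Let $G$ be a finite schedule, let $\lambda\in(0,\frac12]$, and set*
$$\pi=\min\big\{1,\ (1-\theta)(1-\lambda)^2\,\mathcal E(G)/\gamma^\star\big\}.$$
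*There is a distribution $\mathbb P\in\mathcal P$, under which each $\tilde{\boldsymbol r}_t$ takes finitely many values, such that every causal strategy satisfies*
$$\mathbb P\big(\exists t\in\mathcal T:\ \log\tilde V_t<G_t\big)\ge\pi\big(1-\exp(-\lambda^2\underline G)\big).$$

*Proof.* Take $h$, $k$ and $e_t$ from Proposition 1(i). Write $\mathcal E=\mathcal E(G)$, and let $N$ be the last index with $k_N>0$. Draw a date $\tilde\tau$ with $\mathbb P(\tilde\tau=t)=\pi e_t/\mathcal E$ for $t=1,\dots,N$ and $\mathbb P(\tilde\tau=0)=1-\pi$. Set
$$\tilde v_s=\frac{\mathcal E}{\pi\,h(\tilde\tau)\,k_s}\ \text{ for } s\le\tilde\tau,\qquad \tilde v_s=0\ \text{ for }\tilde\tau<s\le N,\qquad \tilde v_s=1\ \text{ for }s>N .$$
For $s\le N$ we have $\mathbb E(\tilde v_s)=\sum_{t\ge s}(k_t-k_{t+1})/k_s=1$. Lemma 1 thus provides a distribution $\mathbb P\in\mathcal P$.

Condition on $\tilde\tau=t$, where $e_t>0$. Then $t\in\mathcal T$ and $h(t)^2=G_t$, whence
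$$B_t=\frac{\gamma^\star\pi\,h(t)^2}{(1-\theta)\,\mathcal E}\le(1-\lambda)^2G_t .$$
By Lemma 2 and Markov's inequality, the conditional probability that $\log\tilde V_t\ge G_t$ is at most
$$\exp\big(-\lambda G_t+\lambda(1-\lambda)G_t\big)=\exp(-\lambda^2G_t).$$
The claim follows because $\mathbb P(\tilde\tau\ge1)=\pi$. ∎

**Remark 2 (Predictability).** Under this distribution, every return has conditional mean $\boldsymbol\mu$ given the past. The bound therefore persists if the centered returns are required to be martingale differences. As the proof conditions on $\tilde\tau$, it also applies to an investor who is told the entire variance profile in advance.

## 4. Ladders of Target-Date Funds

For $x\ge0$, define the portfolio
$$\boldsymbol w(x)=\frac{x}{\sigma_\circ+\delta x}\,\boldsymbol w_\circ\in\mathcal W .$$
A *ladder* consists of a glide path $k\ge0$ and countably many funds. Fund $j$ receives initial capital $\alpha_j$, holds $\boldsymbol w(c_jk_s)$ in each period $s\le t_j$, and holds cash thereafter. Unallocated capital stays in cash, and no money moves between funds. The aggregate portfolio is a wealth-weighted average of points of the compact convex set $\mathcal W$, so a ladder is a causal strategy.

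**Theorem 3 (Performance Guarantee).** *Let $k\ge0$ satisfy $0<\|k\|<\infty$, and set $h_t=k_1+\dots+k_t$. Fix dates $t_j$, weights $\alpha_j>0$ with $\sum_j\alpha_j\le1$, a tolerance $\epsilon\in(0,1)$ and $\lambda>0$. Define*
$$D=1+\lambda+\theta^2+2\epsilon\delta K,\qquad c_j=\frac{\epsilon\theta\,h_{t_j}}{D\|k\|^2}.$$
*Under every $\mathbb P\in\mathcal P$, with probability at least $1-\epsilon$, the resulting ladder satisfies*
$$\log\tilde V_t\ \ge\ \frac{\epsilon\gamma^\star h_{t_j}^2}{D\|k\|^2}-\log\frac1{\alpha_j}-\frac1{2\lambda\alpha_j}\qquad\text{for all } j \text{ and all } t\ge t_j.\tag{4}$$

The proof controls all funds through one quadratic form in the returns and is given in Appendix B. For a finite schedule, constructing the ladder only requires the portfolio $\boldsymbol w_\circ$ and a planar convex hull.

*Proof of Theorem 1.* Note that $\lambda\le\frac12$.

(i) Let $k$ solve (1), and set $L_j=\underline G(1+\lambda)^j$. For $j\ge1$, let $t_j$ be the first date in $\mathcal T$ with $L_{j-1}\le G_t<L_j$, and omit fund $j$ if there is no such date. The weights $\alpha_j=\lambda(1+\lambda)^{-j}=1/(\lambda^2L_j)$ sum to at most 1.

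As $D\le(1+\lambda)(1+\theta^2+2\epsilon\delta K)$, the first term in (4) is at least $(1+\lambda)^2h_{t_j}^2\ge(1+\lambda)L_j$. The two deductions total at most $\lambda^2L_j+\lambda L_j/2\le\lambda L_j$. Thus, (4) gives $\log\tilde V_t\ge L_j$ for all $t\ge t_j$, which covers every target.

(ii) By Proposition 1(ii), the strict inequality also holds for some finite truncation of $G$, with the same $\lambda$. By Theorem 2, every strategy misses one of its targets with probability at least $\pi(1-\exp(-1/\lambda))$. If $\pi=1$, this is at least $1-\exp(-2)>\frac12\ge\epsilon$. Otherwise, it is at least $\pi(1-\lambda)>\epsilon$. ∎

## 5. Applications

### 5.1. Uncertain Horizons

Suppose that the liquidation date is only known to lie in $[T,RT]$, where $R\ge1$. Let $\gamma^{\rm c}_{T}$ be the supremum of all rates $\gamma$ for which the schedule $G_t=\gamma t$, $T\le t\le RT$, is $\epsilon$-attainable. Let $\gamma^{\rm f}_{T}$ be the corresponding supremum for fixed-mix strategies.

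**Theorem 4 (Price of Horizon Uncertainty).** *Let $\epsilon\in(0,\frac12]$, $R\ge1$ and $\theta<\frac14$, and set $\beta=(1+\theta^2+2\epsilon\delta K)^{-1}$. As $T\to\infty$, the lower and upper limits of*
$$\Big(1+\tfrac14\log R\Big)\frac{\gamma^{\rm c}_T}{\epsilon\gamma^\star}\qquad\text{and}\qquad\big(1+\log R\big)\frac{\gamma^{\rm f}_T}{\epsilon\gamma^\star}$$
*lie in $[\beta,(1-\theta)^{-1}]$ and $[\beta,(1-2\sqrt\theta)^{-2}]$, respectively. The upper bound on $\gamma^{\rm f}_T$ remains valid if the fixed-mix strategy is chosen in hindsight, separately for each date.*

The proof is given in Appendix C. Both intervals are independent of $R$ and shrink to $\{1\}$ in the small-return limit. Table 1 evaluates the limiting formulas. The hindsight bound also covers the universal portfolio of Cover (1991), whose wealth is an average of fixed-mix wealths.

**Table 1** Share of the single-horizon rate $\epsilon\gamma^\star$ that can be guaranteed on $[T,RT]$ (long horizons, small returns).

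| $R$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Best causal strategy | 100% | 85% | 71% | 63% | 46% |
| Best fixed-mix strategy | 100% | 59% | 38% | 30% | 18% |

**Remark 3 (Optimal Glide Path).** Up to scaling, the optimal glide path is $k_s=1$ for $s\le T$ and $k_s=\sqrt T(\sqrt s-\sqrt{s-1})\approx\frac12\sqrt{T/s}$ for $T<s\le RT$. Each fund thus roughly halves its exposure when the window opens and then reduces it like $1/\sqrt s$. As $h_t\le T\sqrt R$ and $\|k\|^2\ge T$, no fund invests more than a fraction $\epsilon K\sqrt R$ of its wealth in risky assets. For $\epsilon=5\%$ and $K=2$, the ladder never borrows if $R\le100$.

### 5.2. Infinite Horizons

We finally ask which growth can be guaranteed almost surely. The answer is the same in every market satisfying (A1) and (A2).

**Theorem 5 (Integral Test).** *Let $(G_t)_{t\in\mathbb N}$ be positive and nondecreasing.*

*(i) If $\sum_tG_t/t^2<\infty$, then some causal strategy satisfies $\log\tilde V_t\ge G_t$ for all sufficiently large $t$, almost surely under every $\mathbb P\in\mathcal P$.*

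*(ii) If $\sum_tG_t/t^2=\infty$, then there is $\mathbb P\in\mathcal P$ under which every causal strategy satisfies $\liminf_{t\to\infty}\log\tilde V_t/G_t\le0$ almost surely.*

The proof is given in Appendix D. For $G_t=t$, it shows that no positive asymptotic growth rate can be guaranteed with any positive probability.

**Remark 4 (Identical Marginals).** The loss of exponential growth requires neither heavy tails nor changing marginals. Let $2\tilde u_m-1$, $m\in\mathbb N$, be independent standard exponential variables. Apply Lemma 1 with $\tilde v_1=\tilde u_1$ and $\tilde v_s=\tilde u_m$ for $(m-1)!<s\le m!$. The returns are then identically distributed and have moments of all orders.

Lemma 2 with $\lambda=\frac12$ and the Borel–Cantelli lemma show that, almost surely, $\log\tilde V_t\le2B_t+\sqrt t$ for all large $t$. At $t=m!$ we have
$$\frac{B_t}{t}\le\frac{\gamma^\star}{1-\theta}\Big(\frac2m+\frac1{\tilde u_m}\Big).$$
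As $\limsup_m\tilde u_m=\infty$, every strategy has $\liminf_t t^{-1}\log\tilde V_t\le0$ almost surely.

## 6. Conclusions

Under white noise ambiguity, growth guarantees at different dates draw on a common budget $\epsilon\gamma^\star$, and the energy of a schedule measures how much of it they use. For long horizons and small returns, a fixed-mix strategy spends this budget efficiently on one date but not on a window of dates. A ladder of target-date funds spends it efficiently on every schedule with large targets.

Theorems 2 and 3 hold at all horizons, but they match only asymptotically, and the error $\underline G^{-1/3}$ in Theorem 1 decays slowly. Our positive results also rely on cash. The exact frontiers for short horizons and for fully invested portfolios remain open.

## Appendix A: Proof of Lemma 2

Set $\tilde y_s=\theta\tilde\zeta_s/v_s$ and $\tilde Z=\prod_{s\le t}(1-\tilde y_s)$. We have $\tilde y_s\le\theta<1$, $\mathbb E(\tilde y_s)=0$ and $\mathbb E(\tilde y_s^2)=\theta^2/v_s$. By (2) and (3), every $\boldsymbol w\in\mathcal W$ satisfies
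$$\mathbb E\big[(1-\tilde y_s)(1+\boldsymbol w^\intercal\tilde{\boldsymbol r}_s)\big]=1+\boldsymbol w^\intercal(\boldsymbol\mu-\theta\boldsymbol d)\le1 .$$
Successive conditioning thus yields $\mathbb E(\tilde V_t\tilde Z)\le1$.

Let $q=\lambda/(1-\lambda)\in(0,1]$. For all $y\le\theta$, we have
$$(1-y)^{-q}\le1+qy+\frac{q(1+q)}{2(1-\theta)}\,y^2 .$$
For $y\le0$, this follows from Taylor's theorem. For $0\le y\le\theta$, it holds because the coefficients of the binomial series are nonincreasing when $q\le1$. By independence, $\mathbb E(\tilde Z^{-q})\le\exp(q(1+q)B_t)$. As $(1-\lambda)(1+q)=1$, Hölder's inequality gives
$$\mathbb E(\tilde V_t^\lambda)\le\big(\mathbb E(\tilde V_t\tilde Z)\big)^{\lambda}\big(\mathbb E(\tilde Z^{-q})\big)^{1-\lambda}\le\exp(qB_t).\qquad∎$$

## Appendix B: Proof of Theorem 3

For $\eta\in[0,1)$ and $\bar z\ge0$, the identity $z-\log(1+z)=\int_0^z\frac{y}{1+y}\,dy$ implies
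$$\log(1+z)\ge z-\frac{z^2}{2(1-\eta)}\quad\text{for } z\ge-\eta,\tag{5}$$
$$\log(1+z)\le z-\frac{z^2}{2(1+\bar z)}\quad\text{for } -1\le z\le\bar z.\tag{6}$$

Set $\tilde\rho_s=\boldsymbol w_\circ^\intercal\tilde{\boldsymbol r}_s/\sigma_\circ$ and $\ell=\delta/\sigma_\circ$. Under every $\mathbb P\in\mathcal P$, the $\tilde\rho_s$ are uncorrelated with mean $\theta$ and variance 1, and $\tilde\rho_s\ge-\ell$.

The portfolio $\boldsymbol w(x)$ has return $a(x)\tilde\rho_s$, where $a(x)=x/(1+\ell x)$. We apply (5) with $\eta=\ell a(x)$, for which $a(x)^2/(1-\eta)=x^2/(1+\ell x)\le x^2$. Since $a(x)\ge x-\ell x^2$ and $\ell\theta=\delta K$, we obtain
$$\log\big(1+\boldsymbol w(x)^\intercal\tilde{\boldsymbol r}_s\big)\ge\theta x-\delta Kx^2+a(x)(\tilde\rho_s-\theta)-\tfrac12x^2\tilde\rho_s^2.\tag{7}$$

Define
$$\tilde X_j=\sum_{s\le t_j}\frac{k_s(\tilde\rho_s-\theta)}{1+\ell c_jk_s},\qquad \tilde Q=\sum_sk_s^2\tilde\rho_s^2+\lambda\sum_j\alpha_j\tilde X_j^2 .$$
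As $\mathbb E(\tilde X_j^2)\le\|k\|^2$, we have $\mathbb E(\tilde Q)\le(1+\theta^2+\lambda)\|k\|^2$. By Markov's inequality, the event
$$\tilde Q+2\delta K\|k\|^2\le D\|k\|^2/\epsilon$$
has probability at least $1-\epsilon$.

Let $\tilde F_j$ be the factor by which fund $j$ has grown at date $t_j$. On the above event, summing (7) over $s\le t_j$ shows that, for all $j$,
$$\begin{aligned}\log\tilde F_j&\ge c_j\theta h_{t_j}-c_j^2\delta K\|k\|^2+c_j\tilde X_j-\tfrac12c_j^2\big(\tilde Q-\lambda\alpha_j\tilde X_j^2\big)\\
&\ge c_j\theta h_{t_j}-\frac{c_j^2D\|k\|^2}{2\epsilon}-\frac1{2\lambda\alpha_j}\ =\ \frac{\epsilon\gamma^\star h_{t_j}^2}{D\|k\|^2}-\frac1{2\lambda\alpha_j}.\end{aligned}$$
The second inequality uses $z+\frac12\lambda\alpha_jz^2\ge-1/(2\lambda\alpha_j)$ with $z=c_j\tilde X_j$. The claim follows because $\tilde V_t\ge\alpha_j\tilde F_j$ for all $t\ge t_j$. ∎

## Appendix C: Proof of Theorem 4

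**Causal strategies.** The concave majorant of the schedule is linear on $[0,T]$ and equals $\sqrt{\gamma t}$ at the integers in $[T,RT]$. By Proposition 1(i),
$$\mathcal E(G)=\gamma\Big(1+\sum_{T<t\le RT}\big(\sqrt t-\sqrt{t-1}\big)^2\Big)\ \longrightarrow\ \gamma\big(1+\tfrac14\log R\big).$$
For any fixed $\gamma>0$, we also have $\underline G=\gamma T\to\infty$. Both bounds thus follow from Theorem 1.

**Fixed-mix strategies, lower bound.** We use the notation of Appendix B. The random variable $\tilde A=\sum_{s\le RT}\tilde\rho_s^2/\max\{s,T\}$ dominates $t^{-1}\sum_{s\le t}\tilde\rho_s^2$ throughout the window. For $\epsilon'\in(0,\epsilon)$, Markov's inequality shows that, with probability at least $1-\epsilon'$,
$$\tilde A\le(1+\theta^2)(1+\log R)/\epsilon' .$$

Next, let $\tilde S_t=\sum_{s\le t}(\tilde\rho_s-\theta)$ and $\eta>0$. Chebyshev's inequality gives $\mathbb P(\tilde S_{m^2}<-\eta m^2)\le(\eta m)^{-2}$, which is summable in $m$. Moreover, $\tilde S_t\ge\tilde S_{m^2}-2m(\ell+\theta)$ for $m^2\le t<(m+1)^2$. Hence, the probability that $\tilde S_t\ge-2\eta t$ for all $t\ge T$ tends to 1 uniformly over $\mathcal P$.

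For large $T$, both events hold together with probability at least $1-\epsilon$. By (7), the fixed-mix strategy $\boldsymbol w(x)$ then satisfies
$$\frac1t\log\tilde V_t\ge\theta x-\frac{(1+\log R)\,x^2}{2\beta\epsilon'}-2\eta x\qquad\forall t\in[T,RT].$$
The bound follows by choosing $x=\beta\epsilon'\theta/(1+\log R)$ and letting $\eta\downarrow0$ and $\epsilon'\uparrow\epsilon$.

**Fixed-mix strategies, upper bound.** Fix $\pi\in(\epsilon,1]$, and set
$$f=2\sqrt\theta<1,\qquad J=\Big\lfloor\frac{\log R}{-\log(1-f)}\Big\rfloor,\qquad H=1+Jf .$$
As $-\log(1-f)\le f/(1-f)$, we have $H\ge(1-f)(1+\log R)$.

The dates $t_j=\lfloor T(1-f)^{-j}\rfloor$, $j=0,\dots,J$, lie in the window. They define the blocks $I_0=(0,T]$ and $I_j=(t_{j-1},t_j]$. Note that $|I_j|/t_j\to f_j$, where $f_0=1$ and $f_j=f$ for $j\ge1$.

Select block $j$ with probability $\pi f_j/H$, and select no block with probability $1-\pi$. Set $\tilde v_s=H/(\pi f_j)$ on the selected block, $\tilde v_s=0$ on all other blocks, and $\tilde v_s=1$ after $t_J$. By Lemma 1, this defines a distribution in $\mathcal P$.

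Condition on the selection of block $j$, and write $\bar v=H/\pi\ge1$ and $u=\theta+\bar v/f_j$. As $T\to\infty$, the empirical distribution of the first $t_j$ returns converges in probability to a distribution $\mathbb Q$ with finite support. It is the mixture, with weights $f_j$ and $1-f_j$, of the laws of (3) for the variances $\bar v/f_j$ and 0.

Fix $\boldsymbol w\in\mathcal W$, and set $a=\boldsymbol w^\intercal\boldsymbol d\ge0$. Jensen's inequality in $\tilde{\boldsymbol\xi}$, the bound $\boldsymbol w^\intercal\boldsymbol\mu\le\theta a$ and (6) yield
$$\mathbb E_{\mathbb Q}\log(1+\boldsymbol w^\intercal\tilde{\boldsymbol r})\le\mathbb E\log\big(1+a(\theta+\tilde\zeta)\big)\le a\theta-\frac{a^2\bar v}{2(1+au)}=\frac{b\theta-b^2\bar v/2}{1-ub},$$
where $b=a/(1+au)$. The numerator is at most $\gamma^\star/\bar v$. It is positive only if $b<2\theta/\bar v$, in which case $ub\le2\theta(\theta+1/f)\le4\theta/f=f$. Therefore,
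$$\sup_{\boldsymbol w\in\mathcal W}\mathbb E_{\mathbb Q}\log(1+\boldsymbol w^\intercal\tilde{\boldsymbol r})\le\frac{\gamma^\star}{\bar v(1-f)}\le\frac{\pi\gamma^\star}{(1-f)^2(1+\log R)}=:\bar\gamma .$$

Let $M\ge0$ be an upper bound on $\log(1+\boldsymbol w^\intercal\boldsymbol r)$ over $\mathcal W$ and the support of $\mathbb Q$, and fix $\eta\in(0,1)$. With conditional probability tending to 1, every atom of $\mathbb Q$ has an empirical frequency of at least $1-\eta$ times its mass. In that case, all fixed-mix strategies simultaneously have growth rate at most $\bar\gamma+\eta M$ at date $t_j$.

Some block is selected with probability $\pi>\epsilon$. Hence, $\limsup_T\gamma^{\rm f}_T\le\bar\gamma+\eta M$, even with hindsight. Letting $\eta\downarrow0$ and $\pi\downarrow\epsilon$ completes the proof. ∎

## Appendix D: Proof of Theorem 5

(i) The sequence $G'_t=G_t+\sqrt t$ is nondecreasing and satisfies $\sum_tG'_t/t^2<\infty$. Thus, $\sum_j2^{-j}G'_{2^j}<\infty$. For $m\ge1$, set
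$$k_s=2^{1-j}\sqrt{G'_{2^{j+1}}}\qquad\text{for } 2^{j-1}<s\le2^j,\ \ j\ge m,$$
and $k_s=0$ otherwise. This sequence is feasible in (1) for the tail schedule $(G'_t)_{t\ge2^m}$. Its squared norm $\sum_{j\ge m}2^{1-j}G'_{2^{j+1}}$ tends to 0 as $m\to\infty$.

By Theorem 1(i), for each $i\in\mathbb N$ there is a date $T_i\ge i^2$ such that $(G'_t)_{t\ge T_i}$ is $2^{-i}$-attainable. Allocate the capital $2^{-i}$ to a strategy that attains it. With probability at least $1-2^{-i}$, the aggregate wealth satisfies
$$\log\tilde V_t\ge G'_t-i\log2\ge G_t\qquad\forall t\ge T_i .$$
The claim follows by letting $i\to\infty$.

(ii) We concatenate independent stages $m=1,2,\dots$ of finite length, in each of which the returns take finitely many values. Suppose that the stages before $m$ cover the first $N_m$ periods, where $N_1=0$. As $\mathcal W$ is bounded, there is a constant $M_m$ such that $\log\tilde V_{N_m}\le M_m$ almost surely for all strategies.

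Consider the schedule $G^m_s=G_{N_m+s}/m-M_m$, restricted to the dates $s$ at which it is at least $4m$. The sum of $G^m_s/s^2$ over these dates diverges. By Proposition 1(ii) and (iii), some finite truncation of this schedule has energy at least $4\gamma^\star/(1-\theta)$.

Apply Theorem 2 to this truncation with $\lambda=\frac12$, so that $\pi=1$. Stage $m$ follows the resulting distribution until the last date of the truncation. As the stages are independent, their concatenation belongs to $\mathcal P$.

Conditional on the first $N_m$ returns, the continuation of any causal strategy is a causal strategy for stage $m$. With probability at least $1-\exp(-m)$, stage $m$ therefore contains a date $t$ with
$$\log\tilde V_t<M_m+G^m_{t-N_m}=G_t/m .$$
By the Borel–Cantelli lemma, this happens almost surely for all sufficiently large $m$. ∎
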